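\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheor{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\Par}{\operatorname{Par}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On the Isometries of Foliated Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a closed foliated Riemannian manifold, the probability measures at finite foliated transport cost from a given measure form a complete metric space. We ask whether this space determines the foliation. For ergodic measures and leaves of dimension at least two, we prove that every isometry between two such spaces comes from a measurable map sending leaves isometrically onto leaves, up to a rigid motion of an explicit Euclidean factor. For invariant measures this factor is trivial, and the result also holds for flows. In general these spaces contain no measure with an atom. The proof replaces the usual recognition of Dirac masses by a holonomy argument at a generic measure.
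\end{abstract}

\maketitle

\section{Introduction}

A basic question about a transport distance is how much of the underlying geometry can be read back from it. For the quadratic Wasserstein distance the answer is now known. The metric space $\mathscr P_2(Y)$ determines a geodesic Polish space $Y$, and all its isometries come from $Y$ unless $Y$ has a Hilbert factor \cite{Len26b}. In this paper we put the same question to the foliated transport cost of Ledesma, Possobon and Rodrigues \cite{LPR26}.

Let $X$ be a closed Riemannian manifold with a smooth foliation $\F$ of dimension $k\geq1$. Let $d$ be the intrinsic distance of the leaves, with value $+\infty$ between different leaves. The foliated cost is
\[
W^2(\mu,\nu)=W_{2,\F}^2(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\int_{X\times X}d^2\,d\gamma .
\]
It divides $\mathscr P(X)$ into the \emph{components}
\[
\W(m):=\{\mu\in\mathscr P(X):W(m,\mu)<+\infty\}.
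\]
When the leaf space is standard Borel, the cost is an integral of Wasserstein costs on the leaves \cite{LPR26}. The same paper points out that irrational linear foliations do not satisfy this hypothesis. We consider the situation of which they are typical: the measure $m$ is \emph{ergodic}, meaning that every saturated Borel set (a Borel union of leaves) has measure $0$ or $1$. Unless $m$ lives on one leaf, no element of $\W(m)$ then charges a leaf, let alone a point. Does the abstract metric space $\W(m)$ still determine the leaves and the way they wind through $X$?

The following picture, which is only a guide, suggests that it does. Formally, $\W(m)$ is the quotient of a space of leaf-preserving maps by the group of measure-preserving rearrangements, and the directions lost in the quotient are the divergence-free fields \cite{Ott01}. A Baire generic measure is a dust so thin that it carries no such field. Its particles can therefore be steered independently. If $k\geq2$, they can be steered past each other until two pieces of the measure have been exchanged. This is a closed curve in $\W(m)$, but its holonomy records the exchange. In this way the rearrangement group, and with it the foliation, becomes visible.

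To state the results, let $(X',\F',m')$ be a second triple of the same kind. A \emph{leafwise isometry} is a Borel bijection $\Psi$ between saturated Borel sets of full measure in $X$ and $X'$ that maps every leaf isometrically onto a leaf and satisfies $\Psi_*m\in\W(m')$. It induces an isometry $\Psi_*:\W(m)\to\W(m')$. Here and below, isometries are surjective. There is one other source of isometries. Proposition \ref{prop:factor} gives a splitting $\W(m)=\E\times\W_0$, where $\E$ is a Euclidean space of leafwise parallel vector fields and $\dim\E\leq k$. A rigid motion $O$ of $\E$ thus acts on $\W(m)$ by an isometry $\mathsf R_O$.

\begin{maintheorem}\label{thm:A}
Let $m$ and $m'$ be ergodic, and let $\dim\F\geq2$. Then every isometry $\Phi:\W(m)\to\W(m')$ has the form
\[
\Phi=\Psi_*\circ\mathsf R_O,
\]
where $\Psi$ is a leafwise isometry and $O$ is a rigid motion of $\E$. In particular, the two components are isometric if and only if there is a leafwise isometry. All self-isometries of $\W(m)$ are push-forwards if and only if $\E=0$.
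\end{maintheorem}

Theorem \ref{thm:A} follows from Proposition \ref{prop:extension}, Theorem \ref{thm:normal} and Remark \ref{rem:exotic}. It requires neither a transverse invariant measure nor any assumption on the curvature or topology of the leaves.

We call $m$ \emph{invariant} if it is locally the integral of the leaf volumes against a holonomy-invariant transverse measure. For an oriented one-dimensional foliation, this is invariance under the unit speed flow. In the invariant case there are no exotic isometries, even when the leaves are Euclidean spaces.

\begin{maintheorem}\label{thm:B}
Let $m$ and $m'$ be ergodic and invariant, one-dimensional foliations being assumed orientable. Then every isometry $\W(m)\to\W(m')$ equals $\Psi_*$ for a leafwise isometry $\Psi$, unique up to a null set of leaves, and $\Psi_*m=m'$.
\end{maintheorem}

Theorem \ref{thm:B} is proved in Section \ref{sec:invariant}. For flows it says that the isometry class of $\W(m)$ is a complete invariant of measurable conjugacy up to time reversal. For instance, horocyclic transport determines a closed hyperbolic surface, Example \ref{ex:horocycle}.

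\medskip
\noindent\emph{Related work.} Kloeckner \cite{Klo10} computed the isometry group of $\mathscr P_2(\R^k)$ and found the exotic isometries on which the maps $\mathsf R_O$ are modelled. His exotic flow on $\mathscr P_2(\R)$ shows that Theorem \ref{thm:A} fails for $k=1$. Rigidity was then proved in negative curvature \cite{BK16} and for tori and spheres \cite{GTV23}, among other cases. Lenze settled the Riemannian case \cite{Len26a} and, using a reduction obtained with Alattar and Che \cite{ACL26}, the case of geodesic Polish spaces \cite{Len26b}. When $m$ and $m'$ live on single leaves, our statements fall within this known theory. That theory proceeds by recognizing Dirac masses and finitely supported measures, and no other ergodic component contains any. Lenze \cite{Len24} has also studied the isometries of $L^2$ spaces of manifold-valued maps. These are continuous products, like the components of a Borel foliation, whereas the cost on an ergodic component does not decompose over the leaves. For actions of $\R^k$, the foliated cost is a form of the equivariant transport of random measures \cite{HS13,EHJM23}. We know of no earlier rigidity theorem in that setting or in the ergodic foliated one.

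Several of our tools have precedents. Tangent cones and parallel transport in Wasserstein spaces are developed in \cite{Gig11,AG08}. Lemma \ref{lem:density} is in the spirit of the approximation of maps by diffeomorphisms in \cite{BG03}. Section \ref{sec:reconstruction} follows the philosophy of Dye's theorem that a full group determines its equivalence relation \cite{Dye63}, and the drift used to define $\E$ is a version of Schwartzman's asymptotic cycle \cite{Sch57}.

\medskip
Section \ref{sec:components} describes geodesics, generic measures and the Euclidean factor. In Section \ref{sec:differential} we differentiate an isometry at a generic measure and show that the differential governs all motions of its particles. Section \ref{sec:reconstruction} recovers the leaves and proves Theorem \ref{thm:A}. Section \ref{sec:invariant} treats flows, proves Theorem \ref{thm:B} and closes with examples.

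\section{Finite-cost components}\label{sec:components}

Throughout, $m$ is ergodic and $\W=\W(m)$. Balls, geodesics, gradients, exponentials and parallel transport are those of the leaves. As $X$ is compact, the leaves are complete and have uniformly bounded geometry. Let $r_0>0$ be a lower bound for their injectivity radius. We write $H_\mu=L^2(\mu;T\F)$ and, for a vector field $v$, we write $\exp v$ for the map $x\mapsto\exp_xv(x)$. All elements of $\W$ agree on saturated Borel sets, so ``almost every leaf'' has one meaning for all of them.

We use three facts from \cite{LPR26} whose proofs need no hypothesis on the leaf space: $d$ is lower semicontinuous, optimal plans exist when the cost is finite, and minimizing geodesics can be chosen as a Borel function of their endpoints.

Let $\mathcal C$ be the space of bounded Borel functions that are smooth along the leaves, with bounded leafwise derivatives of each order. Put $\|\chi\|=\sup|\nabla\chi|+\sup|\nabla^2\chi|$.

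\begin{lemma}\label{lem:geodesics}
The metric space $\W$ is complete. Moreover, the following hold.
\begin{enumerate}
\item[(i)] For every constant speed geodesic $(\mu_t)_{t\in[a,b]}$ there is a random minimizing geodesic $\omega$ such that $\omega(t)$ has law $\mu_t$ and the endpoints are optimally coupled. After a null set is discarded, for all $s,t\in(a,b)$ and $R>0$, the relation $\omega(s)\mapsto\omega(t)$ is a $d$-bi-Lipschitz map on the trajectories of speed at most $R$. In particular, $\omega$ is determined by $\omega(s)$.
\item[(ii)] There is $\varepsilon_0>0$ such that, if $\chi\in\mathcal C$ and $\|\chi\|\leq\varepsilon_0$, then $t\mapsto\exp(t\nabla\chi)_*\mu$ is a geodesic on $[-2,2]$ for every $\mu$. Its velocity field at time $t$ is $\nabla\chi_t$, where $\chi_t\in\mathcal C$ and $\|\chi_t\|\leq2\|\chi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The triangle inequality follows by gluing plans. A Cauchy sequence is Cauchy for the ambient Wasserstein distance, so it converges narrowly. It converges for $W$ by lower semicontinuity.

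(i) Glue optimal plans along a dyadic subdivision of $[a,b]$. Equality in the triangle inequality forces the glued points to be equally spaced on a minimizing geodesic. As the subdivision is refined, the laws of the initial velocities are tight. A limit gives $\omega$ with the required marginals and mean squared length at most $W^2(\mu_a,\mu_b)$. Hence $\omega$ is minimizing and its endpoint plan is optimal. An optimal plan of finite cost is concentrated on a $d^2$-cyclically monotone set \cite[Theorem 3.2]{AP03}. For two minimizing geodesics of speed at most $R$ with endpoints in such a set, Mather's shortening lemma \cite[Corollary 8.2]{Vil09} gives $\sup_td(\omega_1(t),\omega_2(t))\leq C\,d(\omega_1(s),\omega_2(s))$. The constant depends on $s$ and $R$, and it is uniform over the leaves by bounded geometry.

(ii) For small $\varepsilon_0$, the maps $T_t=\exp(t\nabla\chi)$ are diffeomorphisms of each leaf, $C^1$-close to the identity. By the method of characteristics, $\chi_t\circ T_t=\chi+\frac t2|\nabla\chi|^2$ defines a solution of $\partial_t\chi_t+\frac12|\nabla\chi_t|^2=0$ with the stated bound. Thus $\chi_t(y)-\chi_s(x)\leq d^2(x,y)/(2(t-s))$ for $s<t$, with equality along the trajectories. These functions are bounded, so integration against any plan proves optimality.
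\end{proof}

A Borel set is \emph{$r$-separated} if its distinct points satisfy $d\geq r$, and \emph{separated} if this holds for some $r>0$. Borel graphs of bounded degree have finite Borel colourings and maximal independent Borel sets \cite{KST99}. Hence every separated set is a finite union of $R$-separated sets, for any $R$. Starting from finitely many transversal discs, we also obtain for each $r$ an \emph{$r$-net}, that is, a separated set within distance $r$ of every point. By the Lusin--Novikov theorem \cite[Theorem 18.10]{Kec95}, a Borel set that is countable in each leaf is a countable union of separated sets. Such sets, and leafwise open Borel sets, have Borel saturation.

\begin{definition}
A measure $\mu\in\W$ is called
\begin{enumerate}
\item[(a)] \emph{lacunary} if for every $n\geq2$ there are $r\in(0,1/n)$ and a compact set $Y$ with $\mu(Y)>1-1/n$, such that $d(x,y)\notin[r^n,r]$ for all $x,y\in Y$;
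\item[(b)] \emph{diffuse} if it vanishes on separated sets;
\item[(c)] \emph{of full support} if every $\mu$-null leafwise open Borel set meets only a null set of leaves.
\end{enumerate}
It is \emph{generic} if it has all three properties.
\end{definition}

In (a), the relation $d\leq r$ is a closed equivalence relation on $Y$. We call its classes \emph{clusters}. A Borel transversal $Z$ for this relation is $r$-separated, and its points are the \emph{centres}. Every point of $Y$ is within $r^n$ of its centre.

\begin{lemma}\label{lem:generic}
Generic measures are residual in $\W$. If one interior point of a geodesic is lacunary, then so are all the others.
\end{lemma}

\begin{proof}
Measures carried by separated sets are dense, by projection onto nets. For each $n$, Chebyshev's inequality shows that the condition in (a) holds in a neighbourhood of each of them.

For (b), let $\rho$ be obtained from any $\nu\in\W$ by exponentiating a vector uniformly distributed in the ball of radius $\delta<r_0$. Such $\rho$ are dense. The $s$-neighbourhood of any $1/j$-separated set has $\rho$-measure at most $C_{j,\delta}s^k$. So $\rho$ has positive distance from the set of measures that give mass at least $1/j$ to some $1/j$-separated set. This set is therefore nowhere dense.

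For (c), let $\rho$ be obtained from $m$ by exponentiating a Gaussian vector. It has full support. If $\mu$ does not, then for some $j$ a set of $\rho$-measure at least $1/j$ lies at distance at least $1/j$ from a set carrying $\mu$. For fixed $j$, all such $\mu$ satisfy $W^2(\mu,(1-\varepsilon)\nu+\varepsilon\rho)\geq\varepsilon j^{-3}$ for every $\nu$. They again form a nowhere dense set.

Finally, by Lemma \ref{lem:geodesics}(i), two interior points of a geodesic are related by a map that is bi-Lipschitz on sets of measure arbitrarily close to $1$. An $L$-bi-Lipschitz map turns the gap $[r^n,r]$ into $[Lr^n,r/L]$. This contains $[(r^2)^j,r^2]$ once $n\geq\max\{L,2j+1\}$.
\end{proof}

A \emph{ball system} is the family of open balls of some radius $R$ centred at a $3R$-separated set. By splitting a net, we obtain countably many systems such that every bounded subset of a leaf lies in one of their balls. Given a system, $\mu_z$ denotes the conditional probability of $\mu$ on the ball with centre $z$. Suppose that $\mu$ is generic. By (c), a $\mu$-null set of balls meets only a null set of leaves, and almost every $\mu_z$ has full support in its ball. By (b), almost every $\mu_z$ is nonatomic.

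\begin{definition}
A \emph{swap} is a $\mu$-preserving Borel involution $g$, with $d(x,gx)$ bounded, that exchanges two disjoint sets $B$ and $gB$ of positive measure and fixes all other points. It comes with a Borel choice of minimizing geodesics from $x$ to $gx$, the one from $gx$ being the reverse of the one from $x$. Its \emph{restrictions} are obtained by replacing $B$ with a subset.
\end{definition}

\begin{lemma}\label{lem:swaps}
Let $\mu$ be generic.
\begin{enumerate}
\item[(i)] Any two disjoint sets of positive measure have subsets exchanged by a swap.
\item[(ii)] Fix a ball system. If a Borel relation holds for $(x,gx)$, for almost every $x$ and every swap $g$ preserving each ball, then it holds $\mu_z\otimes\mu_z$-almost everywhere for almost every $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Say that a ball is charged by $A$ if $\mu_z(A)>0$. Outside a null set of leaves, a ball containing a charged ball of another system is itself charged. Indeed, the union $N$ of the uncharged balls has $\mu(A\cap N)=0$, so the charged balls of the other system lying in $N$ form a null set. By ergodicity, almost every leaf contains a ball charged by the first set and a ball charged by the second. So some system has a non-null set of balls charged by both. Embed $X$ in $[0,1]$ by a Borel map. In each of these balls, conditional distribution functions match subsets of equal mass of the two sets, in a Borel way.

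(ii) The same functions identify each ball with $\R/\Z$ and its Lebesgue measure. Apply Fubini's theorem to the swaps $s\mapsto c-s$, $c\in\R/\Z$.
\end{proof}

We now construct the Euclidean factor. Let $\Par$ be the space of Borel sections of $T\F$ that are parallel along almost every leaf, modulo null sets of leaves. Their pointwise inner products are constant by ergodicity. So $\Par$ is a Euclidean space of dimension at most $k$, contained isometrically in every $H_\mu$. By de Rham's theorem, the universal cover of almost every leaf splits off $\Par$. Thus the maps $\tau_w=\exp w$, $w\in\Par$, define an action by leafwise isometries, and $\exp_x(v+w(x))=\tau_w(\exp_xv)$.

A \emph{random path} will mean a random Lipschitz path $\omega$ in a leaf, with square-integrable length and initial law in $\W$. It is \emph{closed} if its two endpoints have the same law. Its \emph{drift} $\delta\in\Par$ is defined by
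\[
\langle\delta,w\rangle=\mathbb E\int_0^1\langle w(\omega(t)),\dot\omega(t)\rangle\,dt,\qquad w\in\Par.
\]
Drifts add under concatenation, change sign under reversal and average under mixtures. Let $\E$ be the orthogonal complement in $\Par$ of the drifts of all closed random paths. Then there is a function $\beta:\W\to\E$, unique up to a constant, such that the drift of any random path from $\nu_0$ to $\nu_1$ has $\E$-component $\beta(\nu_1)-\beta(\nu_0)$.

\begin{proposition}\label{prop:factor}
Let $\W_0=\beta^{-1}(0)$. The map $(w,\nu)\mapsto(\tau_w)_*\nu$ is an isometry from $\E\times\W_0$ onto $\W$. Hence, for each rigid motion $O$ of $\E$, the map
\[
\mathsf R_O\nu:=(\tau_{O\beta(\nu)-\beta(\nu)})_*\nu
\]
is an isometry of $\W$.
\end{proposition}

\begin{proof}
The cost $W^2(\nu_0,\nu_1)$ is the infimum of $\mathbb E|v|^2$ over random vectors $v$ whose base point has law $\nu_0$ and whose exponential has law $\nu_1$. For $w\in\E$, replacing $v$ by $v+w$ gives
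\[
W^2(\nu_0,(\tau_w)_*\nu_1)=W^2(\nu_0,\nu_1)+2\langle w,\beta(\nu_1)-\beta(\nu_0)\rangle+|w|^2.
\]
Since $\beta((\tau_w)_*\nu)=\beta(\nu)+w$, the claim follows.
\end{proof}

\begin{remark}\label{rem:exotic}
If $\E\neq0$, then $\W$ has an isometry that is not a push-forward. Take $\nu$ carried by a separated set, normalize $\beta(\nu)=0$, and put $\nu_j=(\tau_{jw})_*\nu$ for a small nonzero $w\in\E$. The measures $\nu_{\pm1},\nu_{\pm2}$ are mutually singular. The map $\mathsf R_{-I}$ sends $\nu_j$ to $\nu_{-j}$ but fixes $\frac13\nu_2+\frac23\nu_{-1}$. So it does not preserve convex combinations.
\end{remark}

\section{Differential of an isometry}\label{sec:differential}

Fix an isometry $\Phi:\W\to\W'=\W(m')$. Primes refer to the target, and $\mu'=\Phi\mu$. We call $\mu$ \emph{good} if both $\mu$ and $\mu'$ are lacunary. The first lemma says that a curve issuing from a lacunary measure determines the velocities of its particles.

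\begin{lemma}\label{lem:velocity}
Let $\mu$ be lacunary and $b\in H_\mu$. Let $\alpha$ be a random $C^1$ curve in a leaf, let $\nu_t$ be the law of $\alpha(t)$, and suppose that $\nu_0=\mu$. Then
\[
\limsup_{t\downarrow0}t^{-2}W^2(\nu_t,\exp(tb)_*\mu)\geq\mathbb E|\dot\alpha(0)-b(\alpha(0))|^2.
\]
In particular, for $a,b\in H_\mu$,
\begin{equation}\label{eq:angle}
\limsup_{t\downarrow0}t^{-1}W(\exp(ta)_*\mu,\exp(tb)_*\mu)=\|a-b\|_{H_\mu}.
\end{equation}
\end{lemma}

\begin{proof}
Assume that the upper limit is finite. For each $n$, take $r$ and $Y$ from the definition of lacunarity and put $t=r^2$. Couple $\alpha$ with a point $y$ of law $\mu$ so that $(\alpha(t),\exp_ytb(y))$ is optimal. As $n\to\infty$, the ratio $d(\alpha(0),y)/t$ is bounded in probability. So, with probability tending to $1$, the points $\alpha(0)$ and $y$ lie in the same cluster, and then $d(\alpha(0),y)<r^n=o(t)$. By Lusin's theorem, the distance in $T\F$ between $b(y)$ and $b(\alpha(0))$ tends to $0$ in probability. Therefore
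\[
t^{-1}d(\alpha(t),\exp_ytb(y))-|\dot\alpha(0)-b(\alpha(0))|\longrightarrow0
\]
in probability, and Fatou's lemma gives the inequality. The upper bound in \eqref{eq:angle} follows from the obvious coupling and dominated convergence.
\end{proof}

We shall use gradients with prescribed values. Fix a smooth function $\zeta$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$. Given an $s$-separated set $Z$, with $s$ small, and a Borel field $b$ on $Z$ with $|b|\leq M$, define $\chi\in\mathcal C$ by
\begin{equation}\label{eq:bump}
\chi(\exp_zw)=\zeta(|w|/s)\langle b(z),w\rangle\qquad(z\in Z,\ |w|<s/2),
\end{equation}
and $\chi=0$ elsewhere. Then $\nabla\chi=b$ on $Z$, $|\nabla\chi|\leq CM$ and $|\nabla^2\chi|\leq CM/s$. Within distance $s/4$ of $Z$ we have $|\nabla^2\chi|\leq CM$.

\begin{proposition}\label{prop:differential}
If $\mu$ is good, there is a unique unitary operator $U_\mu:H_\mu\to H_{\mu'}$ such that
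\begin{equation}\label{eq:differential}
W\bigl(\Phi(\exp(tv)_*\mu),\exp(tU_\mu v)_*\mu'\bigr)=o(t)\qquad(v\in H_\mu).
\end{equation}
If $v=\nabla\chi$ with $\|\chi\|\leq\varepsilon_0$, the two measures coincide for $|t|\leq2$.
\end{proposition}

\begin{proof}
The space $\nabla\mathcal C$ is dense in $H_\mu$. Indeed, for a continuous field $v$, apply \eqref{eq:bump} to the centres, with $s=r$ and $b=v$. The gradients are uniformly bounded and converge to $v$ in measure as $n\to\infty$.

For $v\in\nabla\mathcal C$, the curve $\Phi(\exp(tv)_*\mu)$ is a geodesic on an interval around $0$, which contains $[-2,2]$ in the case stated. By Lemma \ref{lem:geodesics}(i) it equals $\exp(tv')_*\mu'$ there, for some $v'\in H_{\mu'}$. By \eqref{eq:angle}, the map $v\mapsto v'$ is well defined and preserves distances. It fixes $0$, so it is linear, and it extends to $H_\mu$. Approximation and \eqref{eq:angle} give \eqref{eq:differential} and uniqueness. By \eqref{eq:angle} again, the operator associated with $\Phi^{-1}$ is the inverse of $U_\mu$.
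\end{proof}

A \emph{move} is a family of maps $\exp(t\nabla\chi)$, $0\leq t\leq1$, with $\|\chi\|\leq\varepsilon_0/4$.

\begin{lemma}\label{lem:parallel}
Let $(\mu_t)$ be obtained from a good measure $\mu$ by a move. Then every $\mu_t$ is good. Let $P:H_\mu\to H_{\mu_1}$ and $P':H_{\mu'}\to H_{\mu_1'}$ be the unitary operators given by parallel transport along the trajectories of $(\mu_t)$ and $(\mu_t')$. Then $U_{\mu_1}P=P'U_\mu$.
\end{lemma}

\begin{proof}
Both curves extend to geodesics on $[-2,2]$. So the first claim follows from Lemma \ref{lem:generic}, and $P,P'$ are well defined by Lemma \ref{lem:geodesics}(i). Write $U_t=U_{\mu_t}$. The velocity field of $(\mu'_t)$ at time $s$ is $U_s\nabla\chi_s$.

For $s<t$, let $J_{s,t}$ act on fields, along each trajectory $\omega$, by the differential of $\exp_{\omega(s)}$ at $(t-s)\dot\omega(s)$. It is a bounded operator $H_{\mu_s}\to H_{\mu_t}$. Define $J'_{s,t}$ in the same way, as an operator on measurable fields. For $w\in\nabla\mathcal C$ and small $\varepsilon$, put $\nu_\varepsilon=\exp((t-s)\nabla\chi_s+\varepsilon w)_*\mu_s$. Proposition \ref{prop:differential} gives
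\[
\Phi\nu_\varepsilon=\exp\bigl((t-s)U_s\nabla\chi_s+\varepsilon U_sw\bigr)_*\mu_s'.
\]
On the other hand, $\nu_\varepsilon$ is within $o(\varepsilon)$ of $\exp(\varepsilon J_{s,t}w)_*\mu_t$. So $\Phi\nu_\varepsilon$ is within $o(\varepsilon)$ of $\exp(\varepsilon U_tJ_{s,t}w)_*\mu'_t$. Lemma \ref{lem:velocity}, which assumes no integrability of $\dot\alpha$, yields
\[
U_tJ_{s,t}w=J'_{s,t}U_sw.
\]
This extends to all $w\in H_{\mu_s}$ by density, passing to almost everywhere convergent subsequences.

Compose these identities over $N$ equal subintervals of $[0,1]$. Along a fixed trajectory, each factor differs from parallel transport by $O(N^{-2})$. Hence the product of the $J'$ converges to $P'$ pointwise. The product of the $J$ converges to $P$ in norm, since the speeds in $X$ are bounded. The identity passes to the limit.
\end{proof}

Recall that the \emph{development} of $a\in L^1([0,1];T_x\F)$ is the path from $x$ whose velocity at time $t$ is the parallel translate of $a(t)$ along the path itself. It solves an ordinary differential equation on the frame bundle of the leaf, and depends continuously on $a$. A \emph{control} is an element $a\in L^1([0,1];H_\mu)$. Let $E(a)(x)$ be the endpoint of the development of $a(\cdot,x)$. The map $a\mapsto E(a)_*\mu$ is continuous into $\W$. Indeed, if $a_n\to a$, the endpoints converge in measure, and the lengths $\int_0^1|a_n|\,dt$ converge in $L^2(\mu)$, which gives uniform integrability.

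A finite succession of moves, run in total time $1$, assigns a path to each point. The control that develops into these paths is called a \emph{chain control}. When $k=1$, we let $K_\nu$ be the closed convex set of all $v\in H_\nu$ such that, after a $\nu$-null set is discarded, $x\mapsto x+v(x)$ is nondecreasing on the universal cover of each leaf. By cyclical monotonicity, $K_\nu$ contains the displacement field of every optimal map from $\nu$.

\begin{lemma}\label{lem:density}
Let $\mu$ be generic. If $k\geq2$, chain controls are dense among all controls. If $k=1$ and $\F$ is oriented, their closure contains every constant control $v\in K_\mu$.
\end{lemma}

\begin{proof}
Let $k\geq2$. It suffices to approximate a control $a$ that is smooth on $[0,1]\times X$. Let $c_x$ be its developments. Take $n$ large, with $r$, $Y$ and the set of centres $Z$ given by lacunarity. Constants depend only on $a$ and the geometry.

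\smallskip
\noindent\emph{Step 1: avoiding collisions.} For a vector $\theta_z$ in the unit ball of $T_z\F$, with parallel translate $\theta_z(t)$ along $c_z$, put
\[
\tilde c_z(t)=\exp_{c_z(t)}\bigl(\min\{t,r\}\,\theta_z(t)\bigr).
\]
These paths have speed at most a constant $C_0\geq1$, and $\tilde c_z$ is $O(r)$-close to $c_z$ in $W^{1,1}$. Split $Z$ into finitely many $(2C_0+1)$-separated classes. Using a Borel frame and one independent random variable per class, choose the $\theta_z$ uniformly distributed.

Put $s=r^5$, and say that two centres \emph{collide} if their paths are within distance $s$ at some time. Centres that can collide belong to different classes, and no collision occurs before time $r/(4C_0)$. From that time on, $\tilde c_z(t)$ has density at most $Cr^{-k}$ in its leaf. Testing at $O(1/s)$ times shows that a given pair collides with probability at most $Cs^{-1}(s/r)^k$. Each centre has at most $Cr^{-k}$ possible partners. So it collides with probability at most
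\[
Cs^{k-1}r^{-2k}=Cr^{3k-5}\leq Cr.
\]
Fix an outcome in which the clusters of colliding centres have total mass at most $Cr$, and discard those centres. At each time, the remaining points $\tilde c_z(t)$ form an $s$-separated Borel set.

\smallskip
\noindent\emph{Step 2: carrying the clusters.} Divide $[0,1]$ into steps of length $h$. Define $\chi_j$ by \eqref{eq:bump} on the points $\tilde c_z(jh)$, with $b$ the short vector whose exponential is $\tilde c_z((j+1)h)$. Since $|b|\leq C_0h$, these functions define moves when $h\ll s$. The resulting chain moves every point with speed at most $C$, and moves each retained centre along a polygon inscribed in $\tilde c_z$.

Within $s/4$ of a centre we have $|\nabla^2\chi_j|\leq Ch$, so each step is $(1+Ch)$-Lipschitz there. By induction, every point $x$ of a retained cluster stays within $Cr^n<s/4$ of the polygon, and its velocity differs from that of the polygon by at most $Cr^n$. Letting $h\to0$ and then $n\to\infty$, the path of $x$ becomes close to $c_x$ in $W^{1,1}$, uniformly over the retained clusters. Its control therefore becomes close to $a(\cdot,x)$ in $L^1$. The other points have mass at most $1/n+Cr$, and all the controls are uniformly bounded. So the chain controls converge to $a$.

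\smallskip
Now let $k=1$, and let $\partial$ be the derivative along the leaves. If $v\in\mathcal C$ and $\inf(1+\partial v)>0$, the maps $\exp(tv)$, $0\leq t\leq1$, are uniformly bi-Lipschitz. No centres collide, and Step 2 applies to the paths $c_z$. Such $v$ are dense in $K_\mu$: truncate, extend monotonically to whole leaves, mollify along the leaves, and multiply by $1-\varepsilon$. The mollifications converge off a leafwise countable set, which is $\mu$-null.
\end{proof}

By Lemma \ref{lem:generic} and Baire's theorem, there is $\mu\in\W$ such that both $\mu$ and $\mu'$ are generic. We fix it for the rest of the paper and write $U=U_\mu$.

\begin{theorem}\label{thm:rolling}
If $k\geq2$, then $k'\geq2$, and every control $a$ satisfies
\begin{equation}\label{eq:rolling}
\Phi(E(a)_*\mu)=E(Ua)_*\mu'.
\end{equation}
If $k=k'=1$ and both foliations are oriented, then $UK_\mu=K_{\mu'}$, and \eqref{eq:rolling} holds for all constant controls in $K_\mu$.
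\end{theorem}

\begin{proof}
For a single move, \eqref{eq:rolling} is Proposition \ref{prop:differential}. By Lemma \ref{lem:parallel}, the new measure is good and its differential is the parallel translate of $U$. Induction gives \eqref{eq:rolling} for chain controls, and continuity extends it to their closure, which Lemma \ref{lem:density} describes.

Suppose that $k'=1$. The image of a move is an optimal map, and compositions of nondecreasing maps are nondecreasing. So $\int_0^1Ua\,dt\in K_{\mu'}$ for every $a$ in the closure of the chain controls. If $k\geq2$, this gives $K_{\mu'}=H_{\mu'}$, which is false because a swap is not monotone. If $k=1$, it gives $UK_\mu\subset K_{\mu'}$, and equality follows by symmetry.
\end{proof}

\section{Reconstruction of the leaves}\label{sec:reconstruction}

In this section $k\geq2$, so Theorem \ref{thm:rolling} applies to both $\Phi$ and $\Phi^{-1}$. A \emph{loop} is a control $a$ for which $g=E(a)$ preserves $\mu$. Let $P_x$ be parallel transport along the path of $x$. The \emph{holonomy} of the loop is the isometric operator on $H_\mu$ given by
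\[
S_aw(x)=P_x^{-1}w(gx).
\]
A swap defines a loop with constant control. Its holonomy is a unitary involution.

\begin{lemma}\label{lem:holonomy}
If $a$ is a loop, then $Ua$ is a loop and $US_a=S_{Ua}U$.
\end{lemma}

\begin{proof}
The map $g'=E(Ua)$ preserves $\mu'$ by \eqref{eq:rolling}. For $w\in H_\mu$, follow $a$ by the constant control $tS_aw$. This carries $\mu$ to $\exp(tw)_*\mu$. By \eqref{eq:rolling}, the measure $\Phi(\exp(tw)_*\mu)$ is the law of
\[
\exp_{g'x'}\bigl(tP'_{x'}(US_aw)(x')\bigr),
\]
where $x'$ has law $\mu'$. By \eqref{eq:differential} and Lemma \ref{lem:velocity}, $P'_{x'}(US_aw)(x')=(Uw)(g'x')$ almost everywhere.
\end{proof}

We use the following observation twice. Suppose that the maps underlying a group of holonomies act ergodically on a set $A$. The pointwise inner product of two fixed fields is invariant, hence constant on $A$. So the fixed fields supported in $A$ form a finite-dimensional space.

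For $\mu(A)>0$, let $\Gamma_A$ be the group generated by the holonomies of swaps between subsets of $A$. Let $V_A$ be the orthogonal complement of its fixed vectors. By Lemma \ref{lem:swaps}(i) these swaps act ergodically on $A$, so $V_A$ is a subspace of finite codimension in $\one_AH_\mu$.

\begin{lemma}\label{lem:finite}
The space $V_A$ does not contain $k+1$ mutually orthogonal nonzero $\Gamma_A$-invariant subspaces.
\end{lemma}

\begin{proof}
Let $M\subset V_A$ be nonzero and invariant. A \emph{dipole} of $M$ consists of a measure-preserving bijection $g:B\to B^*$ between disjoint non-null subsets of $A$, and a field $h$ with no zero in $B\cup B^*$, such that
\[
\one_{D\cup gD}\,h\in M\qquad\text{for every Borel set }D\subset B.
\]
Dipoles exist. There are $f\in M$ and a swap with holonomy $S$ such that $h=f-Sf\neq0$, and applying the restrictions of this swap to $f$ gives the displayed fields. Since $|h|\circ g=|h|$, we may discard the zeros of $h$.

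Dipoles can be restricted, and they can be transported by $\Gamma_A$. Given disjoint non-null sets $D_1,D_2\subset A$, there is a dipole with $B\subset D_1$ and $B^*\subset D_2$. To see this, restrict until $D_1\setminus(B\cup B^*)$ is non-null. By Lemma \ref{lem:swaps}(i), a swap moves part of $B$ into this set and fixes $B^*$. Restrict to that part, transport, and repeat for $B^*$.

Suppose that $M_0,\dots,M_k$ are as in the statement. Choose disjoint non-null sets $D,D_0,\dots,D_k\subset A$. Choose successively dipoles $(g_i,h_i)$ of $M_i$ with $D\supset B_0\supset\dots\supset B_k$ and $B_i^*\subset D_i$. For $i\neq j$, orthogonality gives $\int_G\langle h_i,h_j\rangle\,d\mu=0$ for every Borel set $G\subset B_k$. So $T_x\F$ contains $k+1$ nonzero orthogonal vectors for almost every $x\in B_k$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:point}
There is an isomorphism of probability spaces $\psi:(X,\mu)\to(X',\mu')$ such that, for every loop $a$,
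\begin{equation}\label{eq:conjugacy}
E(Ua)\circ\psi=\psi\circ E(a)\qquad\mu\text{-almost everywhere}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu(A)>0$. Let $A'$ be the smallest set, modulo null sets, outside which all fields of $UV_A$ vanish. By Lemma \ref{lem:holonomy}, the group $\Gamma'=U\Gamma_AU^{-1}$ is generated by holonomies. These are involutions, so their underlying maps are $\mu'$-preserving involutions, and they preserve $A'$.

Let $D\subset A'$ be invariant and non-null. Then $\one_D$ commutes with $\Gamma'$, so $\one_DUV_A$ is a nonzero invariant subspace of $UV_A$. Disjoint sets give orthogonal subspaces. By Lemma \ref{lem:finite}, the set $A'$ splits into at most $k$ ergodic pieces. The fixed fields supported in $A'$ thus form a finite-dimensional space, and $UV_A$ has finite codimension in $\one_{A'}H_{\mu'}$. Hence
\begin{equation}\label{eq:rank}
U\one_AU^{-1}-\one_{A'}\quad\text{has finite rank}.
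\end{equation}
As $\mu'$ has no atoms, \eqref{eq:rank} determines $A'$. It also shows that $A\mapsto A'$ preserves intersections and complements. The same construction for $\Phi^{-1}$ gives the inverse map. We obtain a Boolean isomorphism of the measure algebras. By von Neumann's point realization theorem, it is induced by a Borel bijection $\psi$ between conull sets that preserves null sets.

Let $a$ be a loop, $g=E(a)$ and $g'=E(Ua)$. Conjugate the identity $S_a\one_A=\one_{g^{-1}A}S_a$ by $U$, and use \eqref{eq:rank}. We find that $\one_DS_{Ua}$ has finite rank, where $D$ is the symmetric difference of $g'^{-1}\psi A$ and $\psi g^{-1}A$. But
\[
\|\one_DS_{Ua}w\|^2=\int|w|^2\,d\bigl(g'_*(\mu'|_D)\bigr),
\]
and this measure has no atoms. So $D$ is null, which proves \eqref{eq:conjugacy}. Finally, \eqref{eq:conjugacy} shows that the density of $(\psi^{-1})_*\mu'$ with respect to $\mu$ is invariant under all swaps. It is therefore equal to $1$.
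\end{proof}

\begin{proposition}\label{prop:extension}
The map $\psi$ agrees $\mu$-almost everywhere with a leafwise isometry $\Psi$.
\end{proposition}

\begin{proof}
Let $g$ be a swap, with control $v$. By \eqref{eq:conjugacy},
\[
\int d'(\psi x,\psi gx)^2\,d\mu\leq\|Uv\|^2=\|v\|^2=\int d(x,gx)^2\,d\mu.
\]
This holds for all restrictions of $g$, so the integrands satisfy the same inequality almost everywhere. By Lemma \ref{lem:swaps}(ii), in almost every ball of any system we have $d'(\psi x,\psi y)\leq d(x,y)$ for almost every pair.

Consider the points $x$ of such a ball for which the inequality holds for almost every $y$. They are dense. If $x_1,x_2$ are two of them, letting $y\to x_1$ gives $d'(\psi x_1,\psi x_2)\leq d(x_1,x_2)$. As leaves are complete, $\psi$ has a $1$-Lipschitz version on the ball. Its value at $x$ is the unique $x'$ with $d'(x',\psi y)\leq d(x,y)$ for almost every $y$, so this version is Borel on the system.

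The versions from two systems differ on a leafwise open $\mu$-null set, hence only on a null set of leaves. So they glue to a Borel map $\Psi$ that is $1$-Lipschitz on almost every leaf. In the same way, $\psi^{-1}$ gives a map $\Psi'$. Both compositions are the identity almost everywhere, and hence on almost every leaf by full support. After null sets of leaves are discarded, $\Psi$ is a bijection mapping leaves isometrically onto leaves. Since $\Psi_*\mu=\mu'$, it carries $\W$ onto $\W'$.
\end{proof}

Replace $\Phi$ by $\Psi_*^{-1}\circ\Phi$. A leafwise isometry commutes with development, so we are reduced to an isometry of $\W$ that fixes $\mu$ and satisfies
\begin{equation}\label{eq:normal}
E(Ua)=E(a)\quad\mu\text{-almost everywhere, for every loop }a.
\end{equation}
The next result completes the proof of Theorem \ref{thm:A}.

\begin{theorem}\label{thm:normal}
Such an isometry equals $\mathsf R_O$ for an orthogonal map $O$ of $\E$, where $\beta$ is normalized by $\beta(\mu)=0$.
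\end{theorem}

\begin{proof}
Let $\mathcal N=\ker(U-I)^\perp$, which is invariant under $U$.

\smallskip
\noindent\emph{Step 1: $\mathcal N\subset\Par$.} Let $v$ be the control of a swap with displacement less than $r_0$. By \eqref{eq:normal}, $\exp Uv=\exp v$, so $|Uv|\geq|v|$ pointwise. The norms are equal and short geodesics are unique, so $Uv=v$. Thus $\mathcal N\perp v$, and $S_v$ preserves $\mathcal N$ by Lemma \ref{lem:holonomy}.

Fix a ball system of radius $R<r_0/2$. Using the restrictions of the swaps and Lemma \ref{lem:swaps}(ii), we see that every $w\in\mathcal N$ satisfies
\begin{equation}\label{eq:killing}
\langle w(x),\exp_x^{-1}y\rangle+\langle w(y),\exp_y^{-1}x\rangle=0
\end{equation}
for almost every pair in almost every ball. Now let $v$ be the control of a swap within the concentric balls of radius $R/2$. The field $w-S_vw$ lies in $\mathcal N$ and vanishes on the outer annuli. Apply \eqref{eq:killing} to it, with $y$ ranging over a dense subset of the annulus. This gives $w=S_vw$.

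By Lemma \ref{lem:swaps}(ii), $w(y)$ is the parallel translate of $w(x)$ for almost every pair in the smaller balls. Fixing $x$ gives a smooth version of $w$. By continuity, this version satisfies the relation for all pairs, so it is parallel. The smaller balls of finitely many systems cover $X$, and the versions glue as in Proposition \ref{prop:extension}. So $w\in\Par$.

\smallskip
For a control $a$, let $\kappa(a)$ be the projection of $\int_0^1a\,dt$ onto $\mathcal N$. By Step 1, it is the $\mathcal N$-component of the drift of the development of $a$. Moreover, $Ua-a$ takes values in $\Par$, and the de Rham splitting gives
\begin{equation}\label{eq:shift}
E(Ua)=\tau_{(U-I)\kappa(a)}\circ E(a).
\end{equation}

\smallskip
\noindent\emph{Step 2: removing randomness.} We claim that every random path $\omega$ starting from $\mu$ has the same final law and the same drift as the development of some control. Let $p$ be a Borel nearest-point projection onto a net. The conditional measures of $\mu$ on the fibres of $p$ are nonatomic. So we can realize $\omega$ as a Borel function $x\mapsto\omega_x$ on $(X,\mu)$, with $p(\omega_x(0))=p(x)$. Send $x$ to $p(x)$ along a Borel choice of geodesic, then to $\omega_x(0)$ along the reverse of the geodesic chosen for that point, and then along $\omega_x$. The drifts of the first two legs cancel, because $x$ and $\omega_x(0)$ both have law $\mu$. Parametrizing at constant speed gives the control.

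\smallskip
\noindent\emph{Step 3: $\mathcal N\subset\E$.} Let $\delta$ be the drift of a closed random path, and let $\kappa$ be its $\mathcal N$-component. By travelling from $\mu$ and back, we may assume that the path starts from $\mu$. Mix it with the constant path and apply Step 2. For each $\varepsilon\in(0,1)$, we obtain a loop $a$ with $\kappa(a)=\varepsilon\kappa$. By \eqref{eq:normal} and \eqref{eq:shift}, the map $\tau_{\varepsilon(U-I)\kappa}$ is the identity almost everywhere. Taking $\varepsilon|(U-I)\kappa|<r_0$ gives $U\kappa=\kappa$. Since $\kappa\in\mathcal N$, we get $\kappa=0$.

\smallskip
It follows that $U$ restricts to an orthogonal map $O$ of $\E$. By Step 2, every $\nu\in\W$ equals $E(a)_*\mu$ for some $a$, and $\kappa(a)$ is the $\mathcal N$-component of $\beta(\nu)$. Now \eqref{eq:rolling} and \eqref{eq:shift} give $\Phi\nu=\mathsf R_O\nu$.
\end{proof}

\begin{example}
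Ergodicity cannot be dropped. Give $\mathbb T^2$ the metric $\ell(y)^2dx^2+dy^2$ and the horizontal foliation, and fix a transverse marginal $\sigma$. The leafwise decomposition of \cite{LPR26} reads
\[
W^2(\mu,\nu)=\int W_{2,\R/\Z}^2(\mu^y,\nu^y)\,\ell(y)^2\,d\sigma(y).
\]
Put $\lambda^2=\int\ell^2\,d\sigma$. The same metric space arises from leaves of constant length $\lambda$ and the marginal $\ell^2\sigma/\lambda^2$. So the lengths of the leaves are lost.
\end{example}

\section{Invariant measures}\label{sec:invariant}

Assume now that $m$ and $m'$ are invariant. A holonomy-invariant transverse measure is the same as a measure on leafwise countable Borel sets, finite on compact transversal discs, that is invariant under leaf-preserving Borel bijections \cite[Chapter IV]{MS06}. So leafwise isometries send invariant measures to invariant measures. Moreover, $m$ is the only invariant element of $\W$. Indeed, the transverse measure of another one has the same null sets as that of $m$. Its density is constant on leaves, hence constant by ergodicity.

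It follows that $\Psi_*m=m'$ for every leafwise isometry $\Psi$, and that $(\tau_w)_*m=m$ for every $w\in\Par$. The random path $t\mapsto\tau_{tw}x$, with $x$ of law $m$, is therefore closed. Its drift is $w$, so $\E=0$.

The map $\Psi$ is determined by $\Psi_*$. If $\Psi_*$ is the identity, its differential $w\mapsto d\Psi(w\circ\Psi^{-1})$ at a generic measure is the identity. So $\Psi$ fixes almost every point for that measure, and hence all points of almost every leaf.

Together with Theorem \ref{thm:A}, these remarks prove Theorem \ref{thm:B} when $k\geq2$ or $k'\geq2$. It remains to treat flows. Particles on a line cannot pass each other, and we use their order instead.

\begin{theorem}
Let $\F$ and $\F'$ be oriented and one-dimensional, with unit speed flows $\phi_t$ and $\phi'_t$. Then every isometry $\Phi:\W\to\W'$ equals $\Psi_*$, where $\Psi$ is a measure-preserving conjugacy from $\phi_t$ to $\phi'_t$ or to $\phi'_{-t}$.
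\end{theorem}

\begin{proof}
We identify vector fields with functions, and write $\partial$ for the generator of either flow.

\smallskip
\noindent\emph{Step 1: $\Phi m=m'$.} By Theorem \ref{thm:rolling}, $UK_\mu=K_{\mu'}$. By ergodicity, the functions $v$ with $\R v\subset K_\mu$ are the constants, and likewise for $\mu'$. So $U1=\pm1$. Reversing $\phi'$ if necessary, we assume $U1=1$.

An optimal plan from $\mu$ is monotone, so it is single-valued off a leafwise countable set, which is $\mu$-null. Hence $m=q_*\mu$, where $q=\exp v_0$ and $v_0\in K_\mu$. For every $t$, we have $\exp(v_0+t)_*\mu=m$. So \eqref{eq:rolling} shows that $\Phi m$ is invariant under $\phi'_t$. Thus $\Phi m=m'$, and $q'=\exp Uv_0$ carries $\mu'$ to $m'$.

\smallskip
\noindent\emph{Step 2: changing the base point.} The monotone maps $q$ and $q'$ are essentially injective, because $m$ and $m'$ are diffuse. So $u\mapsto v_0+u\circ q$ maps $K_m$ onto $K_\mu$, and similarly in the target. Define a unitary operator $Q:L^2(m)\to L^2(m')$ by $(Qu)\circ q'=U(u\circ q)$. Then $Q1=1$, $QK_m=K_{m'}$, and
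\begin{equation}\label{eq:flow}
\Phi(\exp(u)_*m)=\exp(Qu)_*m'\qquad(u\in K_m).
\end{equation}
For $u\in\mathcal C$ and small $\varepsilon$, the fields $\varepsilon u$ and $t+\varepsilon u\circ\phi_t$ lie in $K_m$ and carry $m$ to the same measure. Apply \eqref{eq:flow}, integrate a function $\eta\in\mathcal C'$, and differentiate at $\varepsilon=0$. We find that
\[
Q(u\circ\phi_t)\circ\phi'_{-t}-Qu
\]
is orthogonal to every $\partial\eta$. It is thus invariant, hence constant. Since $Q$ preserves integrals, the constant is $0$. So $Q$ intertwines the two Koopman groups, and therefore their generators.

\smallskip
\noindent\emph{Step 3: $Q$ is positive.} Let $f$ be bounded and bounded away from $0$, with $f>0$ and $\int f\,dm=1$. For $T>0$, put
\[
A_T=\frac1T\int_0^Tf\circ\phi_s\,ds,\qquad h_s=\frac{f\circ\phi_s}{A_T},\qquad u=-\frac1T\int_0^T\!\!\int_0^sh_s\circ\phi_{-t}\,dt\,ds.
\]
The function $u$ is bounded. Since $\frac1T\int_0^Th_s\,ds=1$, we have
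\[
f_T:=1+\partial u=f\cdot\frac1T\int_0^T\frac{ds}{A_T\circ\phi_{-s}}\geq0.
\]
So $u\in K_m$, hence $Qu\in K_{m'}$, and $Qf_T=1+\partial Qu\geq0$. By the mean ergodic theorem, $f_T\to f$ in $L^2(m)$. Thus $Qf\geq0$, and $Q$ is positive by density. The same holds for $Q^{-1}$.

\smallskip
So $Q$ is a lattice isomorphism that fixes $1$ and preserves integrals. It maps indicator functions to indicator functions. Hence $Qu=u\circ\Psi^{-1}$ for a measure-preserving isomorphism $\Psi$, and $\Psi\phi_t=\phi'_t\Psi$ almost everywhere for each $t$. An almost equivariant map agrees almost everywhere with a map that is equivariant on an invariant conull Borel set \cite[Proposition B.5]{Zim84}. Applying this to $\Psi$ and its inverse, we obtain a conjugacy, which is a leafwise isometry. As in Step 1, every element of $\W$ has the form $\exp(u)_*m$ with $u\in K_m$. So \eqref{eq:flow} gives $\Phi=\Psi_*$.
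\end{proof}

We finish with the linear foliations mentioned in \cite{LPR26}, and with horocycle foliations.

\begin{example}
Let $V\subset\R^n$ be a subspace with dense image in the flat torus $\mathbb T^n$. Let $\W_V$ be the component of Lebesgue measure for the foliation parallel to $V$, and let $G_V\subset V$ be the orthogonal projection of $\Z^n$. Then $\W_V$ and $\W_{V'}$ are isometric if and only if a linear isometry $V\to V'$ carries $G_V$ onto $G_{V'}$.

Indeed, the derivative of a leafwise isometry is constant on leaves, hence constant. So the map conjugates the two translation actions through a linear isometry, and it matches their groups of eigenvalues, which are $G_V$ and $G_{V'}$. Conversely, $G_V$ is isomorphic to $\Z^n$ by density. An isometry matching the groups is thus dual to an isomorphism of the tori, and this isomorphism is a leafwise isometry. In particular, the metric space $\W_V$ determines the ambient dimension $n$. For lines of irrational slope $\theta$ in $\mathbb T^2$, the complete invariant is the subgroup $(\Z+\theta\Z)/\sqrt{1+\theta^2}$ of $\R$.
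\end{example}

\begin{example}\label{ex:horocycle}
Let $\Sigma$ be a closed oriented hyperbolic surface. Let $\W_\Sigma$ be the component of the Liouville measure for the horocycle foliation of $T^1\Sigma$, with a metric in which the horocycle flow has unit speed. This flow is ergodic. Ratner \cite{Rat82} proved that measurably conjugate horocycle flows come from conjugate lattices, and time reversal corresponds to reversing the orientation of $\Sigma$. By Theorem \ref{thm:B}, the spaces $\W_\Sigma$ and $\W_{\Sigma'}$ are isometric if and only if $\Sigma$ and $\Sigma'$ are isometric, although every leaf of either foliation is a copy of $\R$.
\end{example}

\begin{thebibliography}{EHJM23}

\bibitem[ACL26]{ACL26} M. Alattar, M. Che and D. Lenze, \emph{Two-point measures and isometric rigidity of Wasserstein spaces}, arXiv:2612.25660.

\bibitem[AG08]{AG08} L. Ambrosio and N. Gigli, \emph{Construction of the parallel transport in the Wasserstein space}, Methods Appl. Anal. 15 (2008).

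\bibitem[AP03]{AP03} L. Ambrosio and A. Pratelli, \emph{Existence and stability results in the $L^1$ theory of optimal transportation}, Lecture Notes in Math. 1813, Springer, 2003.

\bibitem[BG03]{BG03} Y. Brenier and W. Gangbo, \emph{$L^p$ approximation of maps by diffeomorphisms}, Calc. Var. Partial Differential Equations 16 (2003).

\bibitem[BK16]{BK16} J. Bertrand and B. Kloeckner, \emph{A geometric study of Wasserstein spaces: isometric rigidity in negative curvature}, Int. Math. Res. Not. (2016).

\bibitem[Dye63]{Dye63} H. A. Dye, \emph{On groups of measure preserving transformations II}, Amer. J. Math. 85 (1963).

\bibitem[EHJM23]{EHJM23} M. Erbar, M. Huesmann, J. Jalowy and B. M\"uller, \emph{Optimal transport of stationary point processes: metric, gradient flow and convexity of the specific entropy}, preprint, 2023.

\bibitem[Gig11]{Gig11} N. Gigli, \emph{On the inverse implication of Brenier--McCann theorems and the structure of $(\mathscr P_2(M),W_2)$}, Methods Appl. Anal. 18 (2011).

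\bibitem[GTV23]{GTV23} G. P. Geh\'er, T. Titkos and D. Virosztek, \emph{Isometric rigidity of Wasserstein tori and spheres}, Mathematika 69 (2023).

\bibitem[HS13]{HS13} M. Huesmann and K.-T. Sturm, \emph{Optimal transport from Lebesgue to Poisson}, Ann. Probab. 41 (2013).

\bibitem[Kec95]{Kec95} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem[Klo10]{Klo10} B. Kloeckner, \emph{A geometric study of Wasserstein spaces: Euclidean spaces}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 9 (2010).

\bibitem[KST99]{KST99} A. S. Kechris, S. Solecki and S. Todorcevic, \emph{Borel chromatic numbers}, Adv. Math. 141 (1999).

\bibitem[Len24]{Len24} D. Lenze, \emph{Isometric rigidity of $L^2$-spaces with manifold targets}, preprint, 2024.

\bibitem[Len26a]{Len26a} D. Lenze, \emph{Rigidity of Wasserstein spaces over Riemannian manifolds}, arXiv:2606.21986.

\bibitem[Len26b]{Len26b} D. Lenze, \emph{The metric and convex structures of Wasserstein spaces}, arXiv:2612.35447.

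\bibitem[LPR26]{LPR26} D. S. Ledesma, R. Possobon and C. S. Rodrigues, \emph{On foliated optimal transport}, arXiv:2610.03957.

\bibitem[MS06]{MS06} C. C. Moore and C. L. Schochet, \emph{Global Analysis on Foliated Spaces}, 2nd ed., Cambridge University Press, 2006.

\bibitem[Ott01]{Ott01} F. Otto, \emph{The geometry of dissipative evolution equations: the porous medium equation}, Comm. Partial Differential Equations 26 (2001).

\bibitem[Rat82]{Rat82} M. Ratner, \emph{Rigidity of horocycle flows}, Ann. of Math. 115 (1982).

\bibitem[Sch57]{Sch57} S. Schwartzman, \emph{Asymptotic cycles}, Ann. of Math. 66 (1957).

\bibitem[Vil09]{Vil09} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem[Zim84]{Zim84} R. J. Zimmer, \emph{Ergodic Theory and Semisimple Groups}, Birkh\"auser, 1984.

\end{thebibliography}

\end{document}
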